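# Thinning and Bracketing: A Short Proof that DP-Sniper Is Approximately Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the main theorem of Bichsel, Steffen, Bogunovic, and Vechev, which bounds how far the attack found by DP-Sniper falls short of the best attack.**

**The proof rests on two observations: (i) thinning a competing attack shows that the shortfall is at most $|\ln(x/c)|$, where $x$ is the false positive rate achieved and $c$ is the rate targeted, and (ii) bracketing the returned attack between two fixed attacks shows that $x$ is close to $c$.**

**We obtain the theorem with its original hypotheses and constants, without the trade-off curve and without the Dvoretzky-Kiefer-Wolfowitz inequality. The same argument improves the dependence of the sample size on $c$ from $1/c^2$ to $1/c$.**

***Index Terms*—differential privacy; black-box auditing; hypothesis testing; sample quantiles**

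## I. Introduction

To refute a claim of differential privacy for an algorithm $M$, an auditor exhibits neighboring inputs $a,a'$ and an attack that accepts $M(a)$ much more often than $M(a')$. DP-Sniper, due to Bichsel et al. [1], builds such an attack by scoring outputs with a classifier. It places its acceptance threshold so as to cover a fraction $c$ of a sample from $M(a')$. Their main theorem [1, Thm. 2] says that, given a perfect classifier, this attack is nearly the best one when probabilities are floored at $c$.

**Existing Proof.** The proof in [1] passes from arbitrary attacks to threshold attacks, then to an ideal threshold attack, and then to the sampled one. It studies the curve that relates true and false positive rates, and controls the sampling error of all thresholds at once. For the latter, it invokes the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality with Massart's sharp constant [2], in a version for randomized thresholds.

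**Key Insight.** A randomized attack can be *thinned*: multiplying it by $\kappa\le 1$ multiplies both of its rates by $\kappa$. One choice of $\kappa$ compares any competitor directly with the sampled attack. Moreover, threshold attacks are totally ordered, so two fixed ones suffice to *bracket* the sampled attack. No uniform estimate is needed.

**Main Contributions.** This work provides:

- A proof of [1, Thm. 2] from first principles, for arbitrary output spaces and with ties allowed (§IV).
- A comparison with the original proof, and a smaller sufficient sample size as a by-product (§V).

The individual tools are classical, and we credit them in §VI.

## II. Problem Statement

Fix a randomized algorithm $M\colon\mathbb A\to\mathbb B$ and neighboring inputs $a,a'$. Let $P$ and $Q$ be the distributions of $M(a)$ and $M(a')$ on the measurable space $\mathbb B$.

**Attacks.** An *attack* is a measurable function $S\colon\mathbb B\to[0,1]$, which accepts output $b$ with probability $S(b)$. Its true and false positive rates are
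$$P(S)=\int S\,dP\qquad\text{and}\qquad Q(S)=\int S\,dQ.$$

**Power and Regret.** For $c\in(0,1]$, the *$c$-power* of $S$, written $\mathcal E^{\ge c}(a,a',S)$ in [1], is
$$\mathcal E(S)=\ln\frac{\max(c,P(S))}{\max(c,Q(S))}.$$
The *regret* of an attack $T$ is $\sup_S\mathcal E(S)-\mathcal E(T)$, where $S$ ranges over all attacks. Our goal is to bound the regret of the attack returned by DP-Sniper.

## III. Overview

We recall the algorithm and record the two facts about its output that the proof uses.

**Posterior.** Let $\mu=P+Q$. The perfect classifier is the density $p\colon\mathbb B\to[0,1]$ with
$$dP=p\,d\mu,\qquad dQ=(1-p)\,d\mu. \tag{1}$$
It is the posterior probability of input $a$ under a uniform prior on $\{a,a'\}$. For discrete outputs, $p(b)=P(\{b\})/\mu(\{b\})$. Like [1, Thm. 2], our results concern DP-Sniper run with this classifier.

**Threshold Attacks.** For $t,q\in[0,1]$, the *threshold attack* $S^{t,q}$ takes the value $1$ where $p>t$, the value $q$ where $p=t$, and the value $0$ where $p<t$.

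> **Algorithm 1** DP-Sniper with the perfect classifier [1, Alg. 1].
>
> 1. Draw $b_1,\dots,b_N$ independently from $Q$.
> 2. Let $k=\min(\lfloor cN\rfloor,N-1)$, and let $t^\sharp$ be the $(k+1)$-th largest of the scores $p(b_i)$.
> 3. Let $n_>$ and $n_=$ count the scores above $t^\sharp$ and equal to $t^\sharp$.
> 4. Return $T^\sharp=S^{t^\sharp,q^\sharp}$, where $q^\sharp=(cN-n_>)/n_=$.

**Properties of the Output.** Write $\hat Q(S)=\frac1N\sum_i S(b_i)$. Since $n_>\le k\le cN\le k+1\le n_>+n_=$, the number $q^\sharp$ is defined and lies in $[0,1]$. Further,
$$\hat Q(T^\sharp)=c,\qquad\text{and}\qquad t^\sharp<1\ \text{ almost surely}. \tag{2}$$
The first fact holds by the choice of $q^\sharp$. The second holds because $t^\sharp$ is a sampled score and $Q(p=1)=0$ by Eq. (1).

## IV. Formal Guarantees

**Theorem 1** (Bichsel et al. [1, Thm. 2])**.** Let $N\ge1$, let $c,\alpha\in(0,1]$, and let $\rho=\sqrt{\ln(2/\alpha)/(2N)}$. If $\rho/c\le\frac12$, then with probability at least $1-\alpha$,
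$$\mathcal E(T^\sharp)\ \ge\ \sup_S\mathcal E(S)-\frac\rho c-2\Big(\frac\rho c\Big)^2 .$$

*Proof of Thm. 1.* Let $x=Q(T^\sharp)$ and $r=\rho/c$. By Lem. 2 (§IV-B) and Eq. (2), with probability at least $1-\alpha$ we have $|x-c|\le\rho$ and $t^\sharp<1$. Then $x>0$, and by Lem. 1 (§IV-A) the regret is at most
$$\Big|\ln\frac xc\Big|\le\frac{|x-c|}{\min(c,x)}\le\frac r{1-r}\le r+2r^2.\qquad\square$$

### A. Thinning

**Intuition.** A threshold attack has the highest true positive rate among all attacks whose false positive rate does not exceed its own. We thin the competitor so that it falls into this class. The floor $c$ is handled in the same way, by viewing it as a constant attack.

**Lemma 1** (Thinning)**.** Let $T=S^{t,q}$ with $t<1$ and $x=Q(T)>0$. Every attack $S$ satisfies
$$\mathcal E(S)-\mathcal E(T)\le|\ln(x/c)|.$$

*Proof.* For any attack $U$, we have $(T-U)(p-t)\ge0$ pointwise, as $T=1$ where $p>t$ and $T=0$ where $p<t$. By Eq. (1), $(p-t)\,d\mu=(1-t)\,dP-t\,dQ$. Integrating thus gives $(1-t)\big(P(T)-P(U)\big)\ge t\big(x-Q(U)\big)$, and so
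$$Q(U)\le x\ \implies\ P(U)\le P(T). \tag{3}$$

Let $\kappa=\min(c,x)/\max(c,Q(S))\le1$. Both the attack $\kappa S$ and the constant attack $\kappa c$ satisfy the premise of Eq. (3). Therefore
$$\min(c,x)\,e^{\mathcal E(S)}=\max\big(\kappa c,\ \kappa P(S)\big)\le P(T)\le\max(c,x)\,e^{\mathcal E(T)}.$$
Taking logarithms proves the claim. $\square$

**Example 1.** The bound can be attained. Let $\mathbb B=\{0,1\}$, $P(\{1\})=1$, and $Q(\{1\})=c<1$. The best $c$-power is $\ln(1/c)$. A threshold attack with false positive rate $x\ge c^2$ has true positive rate $\min(1,x/c)$, so its regret is exactly $|\ln(x/c)|$.

### B. Bracketing

**Intuition.** The attack $T^\sharp$ depends on the sample, so a tail bound for averages does not apply to it directly. However, its false positive rate can leave $[c-\rho,c+\rho]$ only if the sample misjudges one of the two fixed attacks at the endpoints.

We use Hoeffding's inequality, which we prove in App. A. It states that an average of $N$ i.i.d. variables in $[0,1]$ exceeds its mean by $\rho$ or more with probability at most $e^{-2N\rho^2}$, and likewise for falling below its mean.

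**Lemma 2** (Bracketing)**.** For every $\rho>0$,
$$\Pr\big[\,|Q(T^\sharp)-c|>\rho\,\big]\le2e^{-2N\rho^2}.$$

*Proof.* For $u\in(0,1)$, let $t$ be a $(1-u)$-quantile of $p$ under $Q$, so that $Q(p>t)\le u\le Q(p\ge t)$. As $q$ runs from $0$ to $1$, the rate $Q(S^{t,q})$ moves linearly between these two bounds. Hence we can fix, independently of the sample, a threshold attack $T_u$ with $Q(T_u)=u$.

Any two threshold attacks are pointwise comparable: the one with smaller $t$ is larger, and for equal $t$, the one with larger $q$ is larger. Since $\hat Q(T^\sharp)=c$, it follows that
$$\begin{aligned}
Q(T^\sharp)<u&\implies T^\sharp\le T_u\implies \hat Q(T_u)\ge c,\\
Q(T^\sharp)>u&\implies T^\sharp\ge T_u\implies \hat Q(T_u)\le c.
\end{aligned} \tag{4}$$

Take $u=c-\rho$ in the first line and $u=c+\rho$ in the second. If this $u$ lies outside $(0,1)$, the event on the left is empty. Otherwise, $\hat Q(T_u)$ is an average of $N$ i.i.d. variables in $[0,1]$ with mean $u$, so the event on the right has probability at most $e^{-2N\rho^2}$. Adding the two bounds proves the claim. $\square$

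## V. Comparison

**Proof Structure.** Tab. I compares the two proofs. The original uses fifteen lemmas [1, Lems. 2–5 and 9–19] in addition to the DKW inequality.

TABLE I. Ingredients of the two proofs of Thm. 1.

| Ingredient | Proof in [1] | This work |
|---|---|---|
| Neyman-Pearson lemma | cited, then translated to posteriors | needed parts proved inline: Eq. (3) and existence of $T_u$ |
| Trade-off curve | well-defined, concave, monotone, above the diagonal, decreasing ratio | not used |
| Ideal attack with rate $c$ | constructed and shown optimal | not used |
| Floor $c$ | two case distinctions, two estimates for the truncated logarithm | one factor $\kappa$ |
| Sampling error | sharp DKW inequality for randomized thresholds, cited | tail bounds for two fixed averages, proved |

The last row is the largest saving, since Massart's theorem is a substantial result in its own right. Here Markov's inequality and a second-order Taylor bound yield the same constant.

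**Sample Size.** Because Eq. (4) involves only fixed attacks, it can be combined with any tail bound for averages. A multiplicative bound gives the following result (see App. B).

**Corollary 1.** For all $N\ge1$, $c\in(0,1]$, and $\omega>0$, the regret of $T^\sharp$ exceeds $\omega$ with probability at most
$$2\exp\big(-cN(\omega-1+e^{-\omega})\big).$$
In particular, if $\omega\le1$ and $N\ge 3\ln(2/\alpha)/(c\,\omega^2)$, this probability is at most $\alpha$.

For the same guarantee, Thm. 1 needs more than $\ln(2/\alpha)/(2c^2\omega^2)$ samples. The experiments of [1] use $c=0.01$, $\omega=0.005$, and $\alpha=0.05$. At these values, Thm. 1 needs about $7.5\cdot10^8$ samples, while the first bound of Cor. 1 needs about $3.0\cdot10^7$. The latter is within a factor of three of the heuristic value $1.07\cdot10^7$ from [1, Guideline 1].

## VI. Related Work

We first discuss work on the same guarantee (§VI-A), then the origins of our techniques (§VI-B).

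### A. Goal: Optimality of Threshold Attacks

The algorithm, the notion of $c$-power, and Thm. 1 are due to Bichsel et al. [1], whose proof is the closest earlier work. Lu et al. [3] adapt the method to machine learning and restate the guarantee as their Thm. A.4. Koskela [4] uses held-out samples to certify bounds on the whole trade-off curve, and characterizes when sweeping a threshold recovers that curve. We are not aware of an earlier proof of Thm. 1 that departs from the route in [1].

### B. Technique: Tests and Quantiles

**Hypothesis Testing.** The derivation of Eq. (3) and the construction of $T_u$ are the textbook arguments for the Neyman-Pearson lemma [5], [6, Thm. 3.2.1], written for posteriors. Tabri [7] recently derived that lemma by partial matching. Comparison with a constant test appears in [6, Cor. 3.2.1].

Thinning is mixing with the attack that never accepts. It is thus a special case of the convexity that [1, Lems. 5 and 17] exploit through the trade-off curve. Our simplification is to apply it to the competitor itself, with a factor that absorbs both the floor and the sampling error.

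**Sample Quantiles.** Bounding a sample quantile by Hoeffding's inequality [8] at two fixed points is a standard argument, found in Serfling [9, §2.3.2]. Lem. 2 carries it out on the ordered family of randomized threshold attacks, which takes care of ties. Tong, Feng, and Li [10] use related binomial tails to calibrate classifiers. The estimates in the appendix follow Chernoff [11] and Hoeffding [8].

## VII. Conclusion

The approximate optimality of DP-Sniper follows from two elementary facts. The regret of a threshold attack is at most the logarithmic error in its false positive rate, and that error is controlled by two fixed averages. Together they give the original theorem in full, as well as a sample size proportional to $1/c$.

## References

[1] B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, "DP-Sniper: Black-Box Discovery of Differential Privacy Violations using Classifiers," in *IEEE Symposium on Security and Privacy*, 2021, pp. 391–409.

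[2] P. Massart, "The Tight Constant in the Dvoretzky-Kiefer-Wolfowitz Inequality," *The Annals of Probability*, vol. 18, no. 3, 1990.

[3] F. Lu, J. Munoz, M. Fuchs, T. LeBlond, E. Zaresky-Williams, E. Raff, F. Ferraro, and B. Testa, "A General Framework for Auditing Differentially Private Machine Learning," in *NeurIPS*, 2022. arXiv:2210.08643.

[4] A. Koskela, "$f$-Differential Privacy Auditing without Distributional Assumptions," 2026. arXiv:2612.15603.

[5] J. Neyman and E. S. Pearson, "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Philosophical Transactions of the Royal Society A*, vol. 231, 1933.

[6] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[7] R. V. Tabri, "A Partial-Matching Proof of the Neyman–Pearson Lemma," 2026. arXiv:2611.07368.

[8] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, vol. 58, no. 301, 1963.

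[9] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[10] X. Tong, Y. Feng, and J. J. Li, "Neyman-Pearson Classification Algorithms and NP Receiver Operating Characteristics," *Science Advances*, vol. 4, no. 2, 2018. arXiv:1608.03109.

[11] H. Chernoff, "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *The Annals of Mathematical Statistics*, vol. 23, no. 4, 1952.

## Appendix

### A. Hoeffding's Inequality

Let $\bar X$ be the average of $N$ independent copies of a variable $X\in[0,1]$ with mean $u$, and let $g(\theta)=\ln(1-u+ue^\theta)$. By convexity, $e^{\theta X}\le1-X+Xe^\theta$, so $\mathbb E\,e^{\theta X}\le e^{g(\theta)}$. Markov's inequality applied to $e^{\theta N\bar X}$ gives, for all real $\theta$ and $v$,
$$\Pr[\theta\bar X\ge\theta v]\le e^{N(g(\theta)-\theta v)}. \tag{5}$$
Since $g(0)=0$, $g'(0)=u$, and $g''=g'(1-g')\le\frac14$, we have $g(\theta)\le u\theta+\theta^2/8$. For $v=u\pm\rho$ and $\theta=\pm4\rho$, the right side of Eq. (5) is therefore at most $e^{-2N\rho^2}$. $\square$

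### B. Proof of Cor. 1

By Lem. 1 and Eq. (2), it suffices to bound the probabilities of $Q(T^\sharp)<ce^{-\omega}$ and $Q(T^\sharp)>ce^{\omega}$. Take $\theta=\omega$ for the first event and $\theta=-\omega$ for the second, and let $u=ce^{-\theta}$.

If $u\ge1$, we are considering the second event, and it is empty. Otherwise, by Eq. (4), the event implies $\theta\,\hat Q(T_u)\ge\theta c$. We have
$$g(\theta)\le u(e^\theta-1)=c(1-e^{-\theta}).$$
So Eq. (5) with $v=c$ bounds the probability by $e^{-cNh(\theta)}$, where $h(\theta)=\theta-1+e^{-\theta}$.

The first claim follows because $h(-\omega)-h(\omega)=2(\sinh\omega-\omega)\ge0$. The second follows because $h(\omega)\ge\omega^2/2-\omega^3/6\ge\omega^2/3$ for $0<\omega\le1$. $\square$
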